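# Which local maximum does input driven consensus choose? A limit law on rings and grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The Input Driven Consensus Algorithm (IDCA) of Fagnani, Fosson and Ravazzi classifies sensors as working or faulty while estimating a common scalar. It aims at a local maximum of the likelihood, and we ask which one it reaches. We consider rings and periodic grids of dimension at most three, with fixed symmetric finite-range weights and gains $(t+1)^{-\zeta}$, $0<\zeta<1$. As the network grows, the choice has a limit law, described by a point pushed by a random family of lines. Any two exponents $\zeta$ give the same output on the same data with probability tending to one. The probability of returning exactly the maximum likelihood (ML) estimate tends to a limit $Q(\rho)<1$, where $\rho$ is an explicit function of the noise parameters. For the centralized Hard-EM iteration the limit is $\sqrt{1-\rho}$. We prove that $Q(\rho)=\sqrt{1-\rho}+c\rho^2\log(1/\rho)+O(\rho^2)$ as $\rho\to0$, with an explicit $c>0$. For sufficiently small $\rho$, the distributed algorithm therefore finds the ML estimate strictly more often than the centralized iteration from which it was derived.

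## I. INTRODUCTION

Suppose that many sensors measure the same quantity, and that an unknown subset of them is much noisier than the rest. The network must estimate the quantity, and each sensor must decide whether it is faulty. IDCA [1] does both by local averaging. Each sensor injects its measurement with a vanishing gain, and with a weight that depends on its current label.

The likelihood of this problem can have several local maxima, each with its own classification. This persists in large networks: the maxima move together, but their number has a nondegenerate limit. Convergence to a local maximum therefore does not specify the output. It leaves open whether the choice depends on the gain or on the graph, and how often it is the best one. We answer these questions on large rings and grids.

### A. Relation to prior literature

*1) Input driven consensus:* For symmetric weights with positive eigenvalues, [1] and [2] prove convergence to some local maximum. In [2] it is also shown that all local maxima approach the true parameter, so that they share the same limiting relative classification error. Those results do not distinguish between maxima. We work at the scale $1/N$ on which the maxima differ.

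*2) Distributed nonconvex methods:* Local optimality guarantees exist for distributed stochastic gradient descent [3] and distributed clustering [4]. We know of no result giving the law of the optimum selected by such a method.

*3) Multiple likelihood roots:* Reeds [5] found the limit law of the number of false maxima of the Cauchy likelihood. Those lie far from the true parameter, whereas ours lie close to the ML estimate. We count and compare them using the ballot theorem [6] and Sparre Andersen's theorem [7].

*4) Hysteresis:* Our limit dynamics follows a stable state until it disappears and then moves to the next. This is the quasi-static rule of zero-temperature random field models [8]. We remove its initial condition by coupling from the past [9].

### B. Our contribution and outline of the paper

We show that the choice is made by the small disagreement that remains between sensors. This disagreement displaces each sensor's decision threshold. As the gain decays, the thresholds slide back and push the network estimate from one local maximum to another.

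Section II presents the model and the benchmark given by Hard-EM. Section III describes the limit dynamics and states the main theorems. Section IV discusses their scope, and the Appendix contains the proofs.

## II. PROBLEM STATEMENT

### A. The model

Each of $N$ sensors observes $y_i=\theta^\star+T_i^\star e_i$. The $e_i$ are standard Gaussian, and $T_i^\star$ equals $\beta$ with probability $p\in(0,1)$ and $\alpha$ otherwise. All these variables are independent. We assume $0<\alpha<\beta$ and $(1-p)\beta>p\alpha$.

All procedures below commute with translations, so we take $\theta^\star=0$. The density $f$ of $y_i$ is then even and decreasing on $(0,\infty)$. Put $a=\alpha^{-2}$, $b=\beta^{-2}$ and

$$\delta^2=\frac{2}{a-b}\log\frac{(1-p)\beta}{p\alpha},\qquad w(r)=\begin{cases}a&|r|<\delta\\ b&|r|\ge\delta,\end{cases}\qquad \psi(r)=r\,w(r).$$

### B. ML-estimator

As in [1], the ML estimator maximizes the joint log-density of observations and labels over $(\theta,T)$. For fixed $\theta$, the best label of sensor $i$ is $\alpha$ exactly when $|y_i-\theta|<\delta$. The resulting profile log-likelihood $\ell(\theta)$ has derivative

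$$\Psi(\theta)=\sum_i\psi(y_i-\theta).$$

This function has slope $-\sum_i w(y_i-\theta)$, except for an upward jump $J=(a-b)\delta$ at each *threshold* $y_i\pm\delta$. Almost surely, its zeros are the local maxima of $\ell$. We call the smallest one $z$ and the global one $\hat\theta^{\rm ML}$. Define

$$A=\mathbb E\,w(y_i),\qquad \rho=\frac{2Jf(\delta)}{A},\qquad \kappa=\frac{J}{AN}.\tag{1}$$

Since $\mathbb P(|y_i|<\delta)\ge2\delta f(\delta)$, we have $0<\rho<1$. Moreover $\rho\to0$ when $\beta/\alpha\to\infty$ with $p$ fixed. The values $\alpha=0.3$, $\beta=10$, $p=0.25$ used in [1] give $\rho\approx0.047$.

### C. The centralized benchmark: Hard-EM

Hard-EM starts from the sample mean $\bar y$ and repeats $\theta\leftarrow\theta+\Psi(\theta)/\sum_i w(y_i-\theta)$ until $\theta$ stops changing.

**Proposition 1:** As $N\to\infty$,

1. the probability that $\ell$ has exactly $k$ local maxima tends to $(1-\rho)\rho^{k-1}$, for each $k\geq1$;
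2. the probability that Hard-EM returns $\hat\theta^{\rm ML}$ tends to $\sqrt{1-\rho}$.

## III. THE MAXIMUM SELECTED BY IDCA

### A. Description of the algorithm

The sensors occupy $(\mathbb Z/n\mathbb Z)^D$, with $D\in\{1,2,3\}$ and $N=n^D$. The weights are $P_{ij}=g(i-j)$. Here $g$ is a fixed, symmetric, finitely supported probability distribution on $\mathbb Z^D$, with $g(0)>0$ and with support generating $\mathbb Z^D$. Its covariance matrix is $\Sigma$. Equal weights on a sensor and its nearest neighbors are an example.

The gains are $\gamma_t=(t+1)^{-\zeta}$ with $0<\zeta<1$. Starting from $\mu(0)=\nu(0)=0$ and $w_i(0)=a$, IDCA computes

$$\begin{aligned}\mu_i(t+1)&=(1-\gamma_t)(P\mu(t))_i+\gamma_t w_i(t)y_i,\\ \nu_i(t+1)&=(1-\gamma_t)(P\nu(t))_i+\gamma_t w_i(t),\end{aligned}\tag{2}$$

where $\theta_i(t)=\mu_i(t)/\nu_i(t)$ and $w_i(t)=w(y_i-\theta_i(t))$ for $t\ge1$. The label of sensor $i$ is $\alpha$ when $w_i(t)=a$.

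### B. The limit model

Let $\Phi$ be the centered stationary Gaussian field on the unit torus $\mathbb T^D$ with covariance

$$r(\omega)=\frac{\sum_{l\ne0}(l^{\mathsf T}\Sigma l)^{-2}\cos(2\pi l\cdot\omega)}{\sum_{l\ne0}(l^{\mathsf T}\Sigma l)^{-2}},\qquad l\in\mathbb Z^D.$$

Given $\Phi$, let $\lambda$ be the law of its value at a uniform point. Almost surely, $\lambda$ has mean zero, finite variance and no atom at $0$.

Given $\Phi$, let $\mathcal L$ be a Poisson process on $\mathbb R^2$ with intensity $\rho\,dx\,\lambda(dv)$. We regard $(x,v)$ as a line whose position at time $s$ is $x-sv$. Set

$$h_s(u)=\sum_{(x,v)\in\mathcal L}\big(\mathbf 1\{x-sv<u\}-\mathbf 1\{x<0\}\big)-u.\tag{3}$$

The zeros of $h_s$ are integers, and $h_0(0)=0$. Let $\mathbb P^\circ$ be the law conditioned on $0$ being the smallest zero of $h_0$. Let $u_{\rm ML}$ be the maximizer of $\int_0^u h_0$.

The *follower* is a zero of $h_s$ that evolves as $s$ **decreases**. It stays in place until a line crosses it. The value of $h_s$ there then becomes $+1$ or $-1$, and the follower moves to the nearest zero on its right or left, respectively.

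By Lemma 4 below, there are almost surely arbitrarily large $s$ at which $h_s$ has only one zero. Start the follower at any such time. Its position $u_*$ at $s=0$ does not depend on which time is used. Define

$$Q(\rho)=\mathbb P^\circ(u_*=u_{\rm ML}).$$

In the algorithm, $s$ is proportional to the gain, $x$ is a rescaled threshold, and $sv$ is the sensor's deviation from the network estimate.

### C. Convergence and performance

**Theorem 2:** For the networks and gains of Section III-A, the following hold as $N\to\infty$.

1. With probability tending to one, the labels are eventually constant and all $\theta_i(t)$ converge to one local maximum $\hat\theta^{\rm IDCA}$ of $\ell$.
2. The pair $\kappa^{-1}(\hat\theta^{\rm IDCA}-z,\ \hat\theta^{\rm ML}-z)$ converges in law to $(u_*,u_{\rm ML})$ under $\mathbb P^\circ$. The number of sensors that IDCA and ML classify differently converges in law to $|u_*-u_{\rm ML}|$, and $\mathbb P(\hat\theta^{\rm IDCA}=\hat\theta^{\rm ML})\to Q(\rho)$.
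3. Two runs on the same network and data, with any two fixed exponents in $(0,1)$, have identical limiting estimates and labels with probability tending to one.

The limit depends on the noise model only through $\rho$, and on the weights only through $\Sigma$ up to scale. In particular, all admissible weights on a ring give the same limit law.

**Theorem 3:** For every $\rho\in(0,1)$, we have $1-\rho\le Q(\rho)<1$. As $\rho\to0$,

$$Q(\rho)=\sqrt{1-\rho}+c\,\rho^2\log\frac1\rho+O(\rho^2),\qquad c=\frac1{4\pi}\int_{\mathbb T^D}\sqrt{1-r(\omega)^2}\,d\omega>0.\tag{4}$$

Hence there is $\rho_0>0$, depending on $\Sigma$, such that for $\rho<\rho_0$ the limiting probability of finding the ML estimate is strictly larger for IDCA than for Hard-EM.

On a ring, $r(\omega)=1-30\omega^2(1-\omega)^2$ for $\omega\in[0,1]$, and $c\approx0.057$.

The advantage has a simple source. For small $\rho$, the typical ambiguity involves two maxima separated by one threshold, and the better maximum is the one farther from that threshold. Hard-EM stops at whichever it meets first. The choice made by IDCA is correlated with the position of the threshold, mainly when the sensor concerned lies near a zero of the disagreement field.

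## IV. CONCLUDING REMARKS

On large rings and grids, the exponent of the gain determines when IDCA makes its choice but not what it chooses. The choice is governed by the spatial fluctuations of the measurements, and for small $\rho$ these fluctuations help.

We have not computed $\rho_0$, so we claim no strict advantage at a particular parameter value. The advantage proved here concerns exact ML recovery as $N\to\infty$. It is distinct from the advantage in classification error observed for small networks in [1], [2].

The proof uses the fact that a sensor's influence on its own estimate is negligible compared with the disagreement field. This fails on the complete graph, which we do not treat. The exponent $\zeta=1$ is also excluded.

## APPENDIX: PROOFS

The argument has six steps.

1. We show that the follower forgets its starting point.
2. We identify the likelihood near its maxima and prove Proposition 1.
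3. We identify the disagreement field.
4. We reduce (2) to a recursion involving finitely many sensors.
5. We show that this recursion tracks the follower, which proves Theorem 2.
6. We analyze the follower and prove Theorem 3.

"W.h.p." means with probability tending to one. Constants do not depend on $N$ or $t$.

### 1) The line process

Fix $\Phi$. At a given time the positions of the lines form a Poisson process of rate $\rho$, so $h_s(u)/u\to\rho-1$ as $|u|\to\infty$. Since all jumps of $h_s$ are upward, its zeros form a finite nonempty set.

For any $S,\varepsilon>0$, only finitely many lines have $S|v|>\varepsilon|x|$. Thus the zeros stay bounded for $0\le s\le S$, and the follower makes finitely many moves in that range. Almost surely no two lines are at integer positions simultaneously, and no line is at an integer position at an integer time.

The ballot theorem [6] states that a walk with steps $\mathrm{Poisson}(\rho)-1$ stays strictly negative with probability $1-\rho$. This is therefore the probability that $h_0$ has no positive zero. Independently, it has no negative zero with the same probability.

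**Lemma 4:** Almost surely, $h_s$ has a unique zero for infinitely many positive integers $s$.

*Proof:* Let $E_s$ be the event that $h_s$ has a unique zero. The law of $\mathcal L$ is invariant under translations of time and space. Moving the origin to $(-s,k)$ gives

$$\begin{aligned}(1-\rho)^2&=\sum_k\mathbb P(E_0,\ k\text{ is the smallest zero of }h_{-s})\\&=\sum_k\mathbb P(-k\text{ is the only zero of }h_s,\ 0\text{ is the smallest zero of }h_0)\le\mathbb P(E_s).\end{aligned}$$

Let $\mathcal F_R$ be generated by the lines with $|x|\le R$. We claim that $\mathbb P(E_s\mid\mathcal F_R)-\mathbb P(E_s)\to0$ in probability as $s\to\infty$.

Put $L=s^{2/3}$. Since $\lambda$ is centered, $h_s(0)$ is a difference of two Poisson variables with the same mean, of order $s$. Hence all zeros of $h_s$ lie in $[-L,L]$ with probability tending to one. On that interval, $h_s$ is determined by the lines lying there at time $s$ and by

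$$Z=\#\{x\ge0,\ x-sv<-L\}-\#\{x<0,\ x-sv>L\}.$$

The finitely many lines with $|x|\le R$ eventually lie outside $[-L,L]$, so they only add a bounded integer to $Z$. The remaining part of $Z$ is independent of the lines lying in the interval. It is a difference of independent Poisson variables with diverging means. Its law is therefore asymptotically invariant under bounded shifts, in total variation. This proves the claim.

It follows that $\mathbb P(E_s\text{ infinitely often}\mid\mathcal F_R)\ge(1-\rho)^2$ almost surely, for every $R$. Lévy's zero–one law completes the proof. ∎

### 2) The likelihood near its maxima

Define

$$x_i=\begin{cases}(y_i-\delta-z)/\kappa&y_i\ge z\\ (y_i+\delta-z)/\kappa&y_i<z,\end{cases}\qquad \mathcal N(u)=\sum_i\big(\mathbf 1\{x_i<u\}-\mathbf 1\{x_i<0\}\big).$$

For $\kappa|u|<\delta$, the labels of sensor $i$ at $z$ and at $z+\kappa u$ differ exactly when $x_i$ lies between $0$ and $u$, apart from endpoints.

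**Lemma 5:**

(a) W.h.p., all of the following hold:

- $|z|\le N^{-0.45}$ and $\max_i|y_i|\le\log N$;
- $\operatorname{sign}(\theta)\Psi(\theta)\le-bN|\theta|/2$ for $|\theta|\ge N^{-0.45}$;
- every interval of length $N^{-0.48}$ contains $O(N^{0.52})$ observations;
- $\sum_iw(y_i-\theta)=NA(1+O(N^{-0.39}))$ for $|\theta|\le N^{-0.39}$.

(b) For each $\varepsilon>0$, $\sup_{|u|\le N^{0.6}}(|\mathcal N(u)-\rho u|-\varepsilon|u|)$ is bounded in probability.

(c) The process $\{x_i\}$ converges in law to the first coordinates of $\mathcal L$ under $\mathbb P^\circ$. It is asymptotically independent of $\operatorname{sign}(\bar y-z)$, and $|\bar y-z|/\kappa\to\infty$ in probability.

*Proof:* The function $\psi(r)-br$ has bounded variation. The Dvoretzky–Kiefer–Wolfowitz inequality and the central limit theorem for $\bar y$ therefore give

$$\sup_\theta|\Psi(\theta)/N-\mathbb E\psi(y_i-\theta)|=O_{\mathbb P}(N^{-1/2}).$$

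The expectation is odd in $\theta$. For $\theta>0$ it equals

$$-b\theta+(a-b)\int_0^\delta r\,[f(\theta+r)-f(\theta-r)]\,dr\le-b\theta.$$

This proves the assertions on $\Psi$ and $z$. The rest of (a) follows from the same inequality and Gaussian tail bounds. In particular, w.h.p.,

$$\Psi(z+\kappa u)/J=\mathcal N(u)-u+O(N^{-0.39}|u|),\qquad |u|\le N^{0.6},\tag{5}$$

away from the jumps.

By Bernstein's inequality and a union bound over endpoints in $N^{-1}\mathbb Z$, w.h.p. every subinterval of $[-N^{-0.39},N^{-0.39}]$ of length $\kappa L$ contains

$$\rho L+O\big(N^{-0.39}L+(1+\sqrt L)\log N\big)\tag{6}$$

thresholds. This proves (b) for $|u|\ge N^{0.04}$.

It also gives $z=\Psi(0)/(NA(1-\rho))+o_{\mathbb P}(N^{-1/2})$. As $\psi$ is not linear, $\sqrt N(\bar y-z)$ has a nondegenerate Gaussian limit.

*Locating $z$ from rounded data.* Take a grid $\mathcal G$ of mesh $N^{-0.8}$ with an independent uniform offset. Partition the positive half-line by $\mathcal G+\delta$ and the negative half-line by $\mathcal G-\delta$. Let $\mathcal F$ record the offset and the cell containing each observation.

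At grid points with $|\theta|\le N^{-0.39}$, the labels are $\mathcal F$-measurable. Hoeffding's inequality shows that w.h.p. $\tilde\Psi:=\mathbb E(\Psi\mid\mathcal F)$ differs from $\Psi$ by $o(1)$ at all these points.

Let $I$ be the grid interval ending at the first such point where $\tilde\Psi\le0$, and let $\theta_0$ be its left endpoint. W.h.p., $z$ is at distance at least $\kappa N^{0.15}$ from $\mathcal G$. By (a), (5) and (6), we then have $z\in I$. In particular, $\operatorname{sign}(\bar y-z)$ agrees w.h.p. with an $\mathcal F$-measurable sign.

On $I$, uniformly, $\Psi(\theta_0+\kappa u)/J=\tilde h(u)+o(1)$, where

$$\tilde h(u)=\tilde\Psi(\theta_0)/J+\#\{\text{thresholds in }(\theta_0,\theta_0+\kappa u)\}-u.$$

*The Poisson limit.* Given $\mathcal F$, the $O(N^{0.2})$ thresholds in $I$ are independent and uniform, up to $o(1)$ in total variation. Put $M=\lceil N^{0.05}\rceil$, and let $\tau$ be the first time that $\tilde h$ reaches $M$. W.h.p. this happens before $z$, so the remaining rescaled length $L$ is at least $N^{0.15}$.

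Given $\mathcal F$ and the thresholds before $\tau$, the remaining ones are uniform. Their number is $\rho L(1+O(N^{-0.07}))$ by (6). Their restriction to $(\tau,\tau+N^{0.06})$ is thus within $o(1)$, in total variation, of a Poisson process of rate $\rho$.

The first zero of $\tilde h$ occurs at least $M$ after $\tau$, and w.h.p. within $2M/(1-\rho)$ of $\tau$. It differs from the rescaled position of $z$ by $o_{\mathbb P}(1)$. Indeed, after $\tilde h$ first reaches a small level $\eta$, the next stretch of length $2\eta$ contains no threshold with probability $1-O(\eta)$.

It remains to identify a Poisson process started at level $M$ and seen from its first zero. Sum over the time $j$ of that zero and translate. On the window $[-M,M]$, its law is that of the unconditioned process weighted by

$$\sum_{j\geq 1}\mathbf 1\{h_0(-j)=M,\ h_0>0\text{ on }[-j,0)\}.\tag{7}$$

The walk $h_0(-j)$ has positive drift and upward steps of at most one. It reaches $M$, and its number of visits to $M$ is geometric with mean $1/(1-\rho)$, independently of the path before the first visit.

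Thus (7) is bounded in $L^2$. By Cauchy–Schwarz, the strong law for the Poisson process gives (b) on the remaining window.

Finally, the probability of reaching $0$ after $M$ tends to zero. On each fixed window, the weighted law therefore tends to the law weighted by $(1-\rho)^{-1}\mathbf 1\{h_0>0\text{ on }(-\infty,0)\}$. This is $\mathbb P^\circ$. The approximation held conditionally on $\mathcal F$, which gives the independence in (c). ∎

*Proof of Proposition 1:* By Lemma 5 and (5), all zeros of $\Psi$ lie within $O_{\mathbb P}(\kappa)$ of $z$. After rescaling, they converge to the zeros of $h_0$, and $(\ell(z+\kappa u)-\ell(z))/(\kappa J)$ converges to $\int_0^uh_0$.

Under $\mathbb P^\circ$, the process to the right of $0$ is unconditioned. After each zero there is another with probability $\rho$. This proves 1).

Given their number, the integrals of $h_0$ between consecutive zeros are independent, identically distributed and atomless. They are also symmetric, because reflecting the points between two zeros changes the sign of the integral.

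Sparre Andersen's theorem [7, Ch. XII] states that a walk with $j$ such steps has its maximum at the start with probability $\binom{2j}{j}4^{-j}$. The same holds for the end. Each extreme local maximum is therefore global with limiting probability

$$\sum_{j\ge0}(1-\rho)\rho^j\binom{2j}{j}4^{-j}=\sqrt{1-\rho}.$$

The Hard-EM map is a weighted mean of the data. W.h.p. it is nondecreasing on $|\theta|\le N^{-0.39}$. Indeed, passing a threshold either raises the weight of an observation at $\theta+\delta$ or lowers that of one at $\theta-\delta$, while the mean is within $o(1)$ of $\theta$.

By Lemma 5(c), $\bar y$ lies w.h.p. outside the range of the zeros. Hard-EM therefore stops at the extreme zero on that side. The side is asymptotically independent of $h_0$, which proves 2). ∎

### 3) The disagreement field

Let $\Omega=I-\mathbf 1\mathbf 1^{\mathsf T}/N$ and $\xi_i=\psi(y_i-z)$, so that $\sum_i\xi_i=0$. For a constant $c_0>0$, put $\sigma=c_0n^{2-D/2}$ and

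$$V=\frac1\sigma\sum_{k\ge0}P^k\Omega\xi,\qquad W_i=\frac1{N\sigma^2}\sum_{k\ge0}(k+1)\,|(P^k\Omega\xi)_i|.$$

The eigenvalue of $P$ at frequency $l$, with $|l|_\infty\le n/2$, has modulus at most $1-c'|l|^2/n^2$. For fixed $l$ it equals $1-2\pi^2l^{\mathsf T}\Sigma l/n^2+O(n^{-4})$. Fourier inversion gives

$$|(P^k\Omega)_{ij}|+\sum_{j'}(P^k\Omega)_{ij'}^2\le C(k+1)^{-D/2}e^{-c''k/n^2}.\tag{8}$$

Summing, and using $D\le3$, we obtain

$$\sum_k\max_{i,j}|(P^k\Omega)_{ij}|\le C\sigma N^{-1/6},\qquad \sum_k\|P^k\Omega\|_{\infty\to\infty}\le Cn^2.\tag{9}$$

**Lemma 6:** For a suitable $c_0$, the process $\{(x_i,V_i)\}$ converges in law to $\mathcal L$ under $\mathbb P^\circ$, on bounded ranges of $x$. For each $\varepsilon>0$, $\max_i(|V_i|-\varepsilon|x_i|)$ is bounded above in probability. W.h.p., $W_i\le N^{-1/4}(1+|x_i|)$ for all $i$.

*Proof:* Condition on the unordered sample. This fixes the values of the pairs $(x_i,\xi_i)$, and their assignment to sites is a uniform permutation. We have $N^{-1}\sum\xi_i^2\to\mathbb E\psi(y_i)^2$ in probability, and $\max|\xi_i|=O(\log N)$ w.h.p.

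Let $K$ be a matrix with zero row sums. Given that a specified observation occupies site $i$, the variance formula for sampling without replacement yields

$$\mathbb E(K\xi)_i^2\le C(1+\xi_i^2)\sum_jK_{ij}^2.\tag{10}$$

By (8), (10) and Minkowski's inequality, the conditional $L^2$ norms of $V_i$ and $W_i$ are at most $C(1+|\xi_i|)$ and $CN^{-1/2}(1+|\xi_i|)$, respectively.

Sensors with $|x_i|\le N^{0.6}$ have bounded $\xi_i$, and Lemma 5(b) controls how many lie in each range. The other sensors contribute $O(N^{-0.2})$ to $\sum_i(1+\xi_i^2)/(1+|x_i|)^2$. Chebyshev's inequality and a union bound now give both asserted bounds.

Consider next any fixed number of observations with smallest $|x_i|$. Their rescaled sites are asymptotically independent and uniform on $\mathbb T^D$. Given these sites, any fixed collection of normalized Fourier coefficients of $\xi$ is asymptotically Gaussian, with the covariance of white noise. This follows from the combinatorial central limit theorem [10], which applies to bounded coefficients when $\max\xi_i^2/\sum\xi_i^2\to0$.

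In $V$, the coefficient at frequency $l$ is multiplied by a factor tending to $(2\pi^2c_0\,l^{\mathsf T}\Sigma l)^{-1}$. By (10), frequencies $|l|>m$ contribute a mean square of at most $C\sum_{|l|>m}|l|^{-4}$. This tends to zero with $m$ because $D\le3$.

Choose $c_0$ to make the limiting variance one. The marks then converge to values of $\Phi$ at independent uniform points, independently of the $x_i$. Lemma 5(c) completes the proof. ∎

### 4) Reduction to finitely many sensors

Bars denote averages over sensors, except that $\bar\theta:=\bar\mu/\bar\nu$. Put

$$U=\frac{\bar\theta-z}{\kappa},\qquad U_i=\frac{\theta_i-z}{\kappa},\qquad s_t=\frac{\gamma_tN\sigma}{J}.$$

Averaging (2) gives the exact recursion

$$U(t+1)=U(t)+\frac{A\gamma_t}{\bar\nu(t+1)}H(t),\qquad H(t)=\frac1J\sum_iw_i(t)\big(y_i-\bar\theta(t)\big).\tag{11}$$

Fix $S,C_1\ge1$ and $\varepsilon=(1-\rho)/12$. Let $\mathcal A$ be the event on which Lemma 5(a) and the bound on $W$ hold, together with

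$$|\mathcal N(u)-\rho u|\le\varepsilon|u|+C_1\quad(|u|\le N^{0.6}),\qquad 3S|V_i|\le\varepsilon|x_i|+C_1\quad(\text{all }i).$$

For large $N$, its probability can be made arbitrarily close to one by choosing $C_1$ large.

**Lemma 7:** There is a constant $R$ such that the following holds on $\mathcal A$, for large $N$ and all $t$ with $s_t\le3S/2$. We have $|U(t)|\le R$ and $\bar\nu(t)=A+o(1)$. Sensors with $|x_i|>R$ have the same label as at $z$. For every fixed $R'\ge R$, sensors with $|x_i|\le R'$ satisfy $U_i=U+s_tV_i+o(1)$, and

$$H(t)=\sum_{|x_i|\le R'}\big(\mathbf 1\{x_i-s_tV_i<U(t)+o(1)\}-\mathbf 1\{x_i<0\}\big)-U(t)+o(1).\tag{12}$$

All errors are uniform in $t$.

*Proof:* Let $t_0$ be the first time with $s_t\le2S$. Then $t_0\asymp(N\sigma)^{1/\zeta}$, and $n^2\gamma_t=O(N^{-1/2})$ for $t\ge t_0$.

Call a *round* a time interval over which the gains sum to approximately $\log^2N$. Since $\zeta<1$, any bounded number of rounds after $t_0$ lasts $o(t_0)$ steps. They therefore end before $s_t$ reaches $3S/2$. Each round is longer than $k_N=n^2\log^2N$.

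A recursion of the form (2), with state $X$ and input $F$, satisfies

$$\Omega X(t)=\sum_{k<t}c_{t,k}P^k\Omega F(t-1-k),\qquad c_{t,k}=\gamma_{t-1-k}\prod_{j=t-k}^{t-1}(1-\gamma_j).\tag{13}$$

For $t\ge t_0$ and $k\le k_N$, we have $c_{t,k}=\gamma_t(1+O((k+1)\gamma_t))$. By (8), the terms with $k>k_N$ contribute $O(N^{-10})$.

*A coarse bound.* For $t\geq1$, we have $\nu_i\in[b,a]$, and $\theta_i$ lies in the convex hull of the data. Equations (9) and (13) give, for $t\ge t_0$,

$$\|\Omega\nu\|_\infty=O(N^{-1/2}),\qquad \max_i|\theta_i-\bar\theta|=O(N^{-1/2}\log N).$$

Only $O(N^{0.52})$ sensors can then have a label different from their label at $\bar\theta$. Hence $JH=\Psi(\bar\theta)+O(N^{0.52})$.

By (11) and Lemma 5(a), after one round $|\bar\theta|\le2N^{-0.45}$ at all later times. After another, $\nu_i=A+O(N^{-0.39})$ for all $i$ at all later times. Let $B(t)$ count the labels that differ from those at $z$. From then on, $|U|$, $|U_i|$ and $B$ are $O(N^{0.55})$.

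*Improving the bound.* Suppose that $|U|,B\le R_0$ from some time on, where $R_0=O(N^{0.55})$. Put $X=\mu-z\nu$. Its input differs from $\xi$ in at most $R_0$ coordinates, each by at most $2J$. Moreover,

$$\theta_i-\bar\theta=\big[(\Omega X)_i-(\bar\theta-z)(\Omega\nu)_i\big]/\nu_i.$$

After $k_N+1$ further steps, (9) and (13) give

$$U_i-U=s_tV_i\big(1+O(N^{-0.39})\big)+O\big(W_i+N^{-1/6}R_0+N^{-1}\big).\tag{14}$$

Each changed label contributes $\operatorname{sign}(x_i)(1+O(N^{-0.39}))$ to $J^{-1}\sum_iw_i(t)(y_i-z)$. Since $\sum_i\xi_i=0$, it follows that

$$H=\sum_i\big(\mathbf 1\{x_i<U_i\}-\mathbf 1\{x_i<0\}\big)-U+O(N^{-0.39}R_0),\tag{15}$$

where either value of the first indicator is allowed in case of equality.

On $\mathcal A$, (14) implies $|U_i-U|\le2\varepsilon|x_i|+E$, with $E=C(C_1+N^{-1/6}R_0)$. The sum in (15) therefore lies between the two values $\mathcal N(U\pm(4\varepsilon|U|+3E))$. Consequently,

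$$|H+(1-\rho)U|\le\tfrac12(1-\rho)|U|+CE.$$

By (11), one more round gives $|U|\le CE$ at all later times. Only sensors with $|x_i|\le CE$ can then differ from their label at $z$, so also $B\le CE$.

We have replaced $R_0$ by $C(C_1+N^{-1/6}R_0)$. Four repetitions reduce $O(N^{0.55})$ to a constant. Equations (14) and (15) then give the remaining assertions. ∎

### 5) Proof of Theorem 2

Fix an arbitrarily small error probability. By Lemma 4, choose $S$ so that, outside an event of that probability, some integer $S'\in[1,S]$ has $h_{S'}$ with a unique zero.

Choose $C_1$ to make $\mathcal A$ equally likely. Enlarge $R$, and then choose $R'$, so that with the same tolerance:

- all zeros of $h_s$, $0\le s\le S$, lie in $[-R,R]$;
- no line with $|x|>R'$ meets $[-R-1,R+1]$ during this period.

By Lemma 6 and Skorokhod's representation, we may assume that the finitely many pairs $(x_i,V_i)$ with $|x_i|\le R'$ converge almost surely to the corresponding lines of $\mathcal L$. The rest of the argument is deterministic.

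Let $0<\eta<1/4$, and let $j$ be an integer with no line within $2\eta$ of it at time $s=s_t$. The count in (12) is monotone up to the $o(1)$ errors, so

$$\begin{aligned}H&\ge h_s(j)+j-U-o(1)&&\text{if }U\ge j-\eta,\\ H&\le h_s(j)+j-U+o(1)&&\text{if }U\le j+\eta.\end{aligned}\tag{16}$$

The steps of $U$ are $o(1)$. Thus (16) has three consequences:

- If $h_s(j)=0$, then $U$ cannot leave $[j-\eta,j+\eta]$.
- If $h_s(j)\ge1$, then $H\ge\eta/2$ on $[j-\eta,j+1-\eta]$.
- If $h_s(j)\le-1$, then $H\le-\eta/2$ on $[j-1+\eta,j+\eta]$.

While $s_t$ traverses any fixed interval of positive length, the gains sum to at least a constant times $(N\sigma)^{1/\zeta-1}$. This tends to infinity, so every such drift has time to be completed.

At time $S'$, the function $h_{S'}$ is positive at integers below its unique zero and negative above it. For small $\eta$, the variable $U$ therefore enters the $\eta$-neighborhood of that zero just after $S'$. It stays there until a line approaches the zero.

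Suppose that a line crosses the current zero $k$ at time $s^*$ and makes $h_s(k)=+1$. The other sign is symmetric. Let $k'$ be the next zero to the right after the crossing. Choose a short interval around $s^*$ during which no other relevant crossing of an integer occurs. Take $\eta$ small compared with the distance travelled by the crossing line in that interval, and with the distances of the other lines from the integers.

Throughout the interval, $U$ cannot pass below $k-\eta$, because the crossing line can only increase $H$. It cannot pass above $k'+\eta$, by (16). Once the line is more than $2\eta$ below $k$, we have $h_s(j)\ge1$ for $k\le j<k'$. Hence $U$ moves into $[k'-\eta,k'+\eta]$.

There are finitely many crossings, so one $\eta$ works for all of them, and it can be taken arbitrarily small. After the last crossing, $|U-u_*|\le\eta$ forever. No line has $x=u_*$, so the labels are eventually constant and equal to those at $z+\kappa u_*$.

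With constant inputs, (2) converges to consensus on their averages, since $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. All estimates therefore converge to the corresponding weighted mean. This mean is within $\eta\kappa$ of $z+\kappa u_*$ and induces the same labels. It is thus a zero of $\Psi$, namely the one corresponding to $u_*$.

Together with the proof of Proposition 1, this proves 1) and the joint convergence in 2). By (5), the number of thresholds between two zeros equals their rescaled distance up to $o(1)$. This gives the rest of 2).

Finally, the pairs $(x_i,V_i)$ do not depend on $\zeta$. The argument identifies the same zero for both exponents, which proves 3). ∎

### 6) Proof of Theorem 3

With probability $1-\rho$ there is only one zero, so $Q(\rho)\ge1-\rho$.

Let $\mathcal T$ be the event that the zeros of $h_0$ are exactly $0$ and $1$. Its $\mathbb P^\circ$-probability is $\rho e^{-\rho}(1-\rho)$. On $\mathcal T$ there is one *tagged* line $(x,v)$ with $x\in(0,1)$. Here $x$ is uniform and, given $\Phi$, $v$ has law $\lambda$. Since $\int_0^1h_0=\tfrac12-x$, we have $u_{\rm ML}=1$ exactly when $x<\tfrac12$.

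*The bound $Q<1$.* Take $x>\tfrac12$ and $v>0$. Require that no other line meets $[-3,3]$ during $0\le s\le1/v$. Require also that, at times $0$ and $1/v$, each of $[0,k]$ and $[-k,0]$ contains fewer than $k-2$ other lines, for every $k\ge4$.

These requirements form finitely many decreasing events of positive probability, by the ballot theorem. By the Harris inequality for Poisson processes [11, Ch. 20], their intersection has positive probability. On it, $\mathcal T$ holds, $1$ is the only zero at time $1/v$, and no line crosses $1$ afterwards. Thus $u_*=1\ne u_{\rm ML}$.

*Reduction to one tagged line.* Let $q(x)=\mathbb P^\circ(u_*=1\mid\mathcal T,x)$. Configurations with several zeros other than those in $\mathcal T$ have probability $O(\rho^2)$. Hence

$$Q(\rho)=1-\frac\rho2+\rho\int_0^{1/2}\big(q(x)-q(1-x)\big)\,dx+O(\rho^2).\tag{17}$$

Given $\mathcal T$, the other lines are a Poisson process conditioned on an event of probability $1-O(\rho)$. We may drop this conditioning at a cost $O(\rho)$ in $q$.

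Fix $\Phi$ and put $m=\int|v|\,\lambda(dv)$. Let $s_1$ be the smallest positive time at which an untagged line is at $0$, and let $v'$ be its velocity parameter. Then $s_1$ is exponential with rate $\rho m$. Independently, $v'$ has law $|v'|\lambda(dv')/m$. In particular, $\mathbb E(1/|v'|)=1/m$, and $\chi=\mathbf 1\{v'>0\}$ is a fair bit because $\lambda$ is centered.

This *passing* line lies in $[-3,3]$ during $[s^-,s^+]$, where $s^\pm=s_1\pm3/|v'|$. We discard four events.

1. *We have $s^-\le0$.* This has probability at most $3\rho$.
2. *A third line meets $[-3,3]$ during $[0,s^+]$.* It cannot cross $0$ before $s_1$. It must therefore be in the strip at time $0$ or $s_1$, or enter it during $[s_1,s^+]$. The probability is at most $12\rho+3\rho m\,\mathbb E(1/|v'|)=15\rho$.
3. *At time $s^+$, some $[-k,k]$ with $k\ge4$ contains at least $k-2$ further lines.* For small $\rho$, this has probability at most $\sum_{k\ge4}(4e\rho)^{k-2}=O(\rho^2)$.
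4. *The tagged line is at $0$ or $1$ at some time in $[s^-,s^+]$.* The density of $s_1$ is at most $\rho m$, so this has probability at most $12\rho$.

These bounds are uniform in $\Phi$ and $x$. Outside the four events, the follower lies in $\{-1,0,1,2\}$ at time $s^+$. From then on it is affected only by the tagged and passing lines. There are three cases.

- If the tagged line is below $0$ during the passage, the follower is at $1$ when the passage ends.
- If it is above $1$, the follower is at $0$.
- If it is in $(0,1)$, the direction of passage decides. For $v'<0$, the follower starts at $-1$ and is pushed to $0$. For $v'>0$, it starts at $2$ and is pushed to $1$.

In each case, the subsequent motion of the tagged line towards $x$ does not cross the follower. Therefore, uniformly in $x$,

$$q(x)=\mathbb P(x-s_1v<\chi)+O(\rho).$$

For $x<\tfrac12$, this gives

$$q(x)-q(1-x)=\tfrac12\,\mathbb P(x<s_1|v|<1-x)+O(\rho).$$

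With $\Lambda(y)=\max\{0,\min(y,1-y)\}$, equation (17) becomes

$$Q(\rho)=1-\frac\rho2+\frac\rho2\,\mathbb E\Lambda(s_1|v|)+O(\rho^2).\tag{18}$$

*The logarithm.* Integrating over $s_1$ gives $\mathbb E\Lambda(s_1|v|)=\mathbb E\varphi(\rho m/|v|)$, where

$$\varphi(\tau)=\tau\int_0^1\Lambda(y)e^{-\tau y}\,dy.$$

The function $\varphi$ is bounded and Lipschitz, and $\varphi(\tau)=\tau/4+O(\tau^2)$ at $0$.

By stationarity we may take $v=\Phi(0)$, which is standard Gaussian. The variable

$$m_0=\int_{\mathbb T^D}|\Phi(\omega)-r(\omega)v|\,d\omega$$

is independent of $v$ and satisfies $|m-m_0|\le|v|$. Replacing $m$ by $m_0$ therefore changes the expectation by $O(\rho)$.

For $0<\tau\le1$, splitting the Gaussian integral at $|v|=\tau$ and $|v|=1$ gives

$$\mathbb E\varphi(\tau/|v|)=\frac{\tau}{2\sqrt{2\pi}}\log\frac1\tau+O(\tau).$$

For $\tau>1$, the same formula holds with error $O(\tau(1+\log\tau))$. Apply it with $\tau=\rho m_0$. Since $\mathbb Em_0^2<\infty$ and $\mathbb Em_0=\sqrt{2/\pi}\int\sqrt{1-r^2}$, we obtain

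$$\mathbb E\Lambda(s_1|v|)=\frac{\rho}{2\pi}\log\frac1\rho\int_{\mathbb T^D}\sqrt{1-r(\omega)^2}\,d\omega+O(\rho).$$

Substituting in (18) and using $\sqrt{1-\rho}=1-\rho/2+O(\rho^2)$ proves (4). ∎
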